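# Sharp Memory Exponents for the Deep Signature FBSDE Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deep signature FBSDE algorithm of Feng, Luo and Zhang feeds the signatures of successive path segments to a recurrent network. We determine, up to factors $\varepsilon^{o(1)}$, how many bits the hidden state must hold in the worst case to approximate $Z$ with mean square error $\varepsilon$. We work in dimension one, with a path dependent payoff and a state dependent Lipschitz driver. In the Black–Scholes model we construct a payoff, with all Fréchet derivatives bounded by one, that requires $\varepsilon^{-1+o(1)}$ bits for every grid and every signature order. The same exponent suffices for all Lipschitz data. When the forward process is Brownian motion, the worst-case exponent is $1/3$ for payoffs of Gevrey order $s<3/2$, and $1$ for $s\ge 3/2$. The upper bounds use only first-order signatures, and concern memory rather than running time.

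## 1 Introduction

**Motivation.** The deep BSDE method [6] represents the control $Z$ of a forward-backward stochastic differential equation (FBSDE) by a neural network. For path dependent problems, Feng, Luo and Zhang [8] cut the time interval into $N$ segments and pass the truncated signature of each segment to a recurrent neural network (RNN). They assume that all derivatives of the data are bounded by one constant. Their Lemma 4.5 and Theorem 4.6 then assert that some RNN has mean square error of order $1/N$, as in the Markovian case. The size of this network is not specified.

An RNN reads each segment once, so whatever it needs later must fit in its hidden state. For a state dependent payoff, $O(\log N)$ bits are enough. One might hope that smooth data and a high signature order keep the state small for path dependent payoffs too. We determine how far the results of [8] can be improved in this direction.

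**Our work.** We count the bits of hidden state needed to approximate $Z$ with mean square error $\varepsilon$. For scalar equations with a state dependent Lipschitz driver, the worst-case number is $\varepsilon^{-a+o(1)}$, with the following exponents.

| Forward process | Payoff | $a$ |
|---|---|---|
| Lipschitz coefficients | Lipschitz | $1$ |
| Black–Scholes | all Fréchet derivatives bounded by $1$ | $1$ |
| Brownian motion | all Fréchet derivatives bounded by $1$ | $1/3$ |
| Brownian motion | Gevrey order $0\le s<3/2$ | $1/3$ |
| Brownian motion | Gevrey order $s\ge3/2$ | $1$ |

The second line lies within the assumptions of [8]. There, an error of order $1/N$ takes essentially as much memory as storing all $N$ increments. The third and fourth lines show that for Brownian motion the cube root of that amount is enough.

The lower bounds use explicit payoffs that do not depend on $\varepsilon$, and they allow the network unlimited computation on each whole segment. The upper bound $1/3$ comes from a dimension reduction result: a Brownian functional of Gevrey order below $3/2$ is within mean square error $p^{-3+o(1)}$ of a function of $p$ Wiener integrals. Sampling the path at $p$ equally spaced times gives only $p^{-1}$ in general.

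**Related works.** Further convergence analyses of deep signature schemes appear in [1, 13]. The bound in [1] tracks the signature order and keeps the network approximation errors as separate terms. Sharp rates in the signature order for a class of diffusion functionals are proved in [9]. The cost of memory in sequence models has been studied for linear functionals [12] and, more recently, for finite-state recursions [7]. We know of no earlier memory lower bound for recurrent BSDE solvers.

Our proofs borrow several ideas. The lower bounds adapt the index problem of one-way communication complexity [11]; a state-counting bound for recurrent models appears in [10]. Reducing dimension through the gradient and the Poincaré inequality is the active subspace method [5, 14]. Covering by small cells and using sparse Taylor expansions follows [3, 4]. To pass from $p^{-1}$ to $p^{-3}$, we combine these with the Carbery–Wright inequality [2] and the bounded variation of the Malliavin derivative in time. This step is a nonlinear analogue of Littlewood's mixed-norm inequality for bilinear forms.

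## 2 Algorithms

### 2.1 Signature layer and recurrent schemes

Let $W$ be a scalar Brownian motion with filtration $(\mathcal F_t)$, and let $\Omega=C[0,1]$ with the supremum norm $\|\cdot\|$. We consider the scalar FBSDE

$$
\begin{cases}
X_t=x+\int_0^t b(r,X_r)\,dr+\int_0^t\sigma(r,X_r)\,dW_r,\\[2pt]
Y_t=g(X)+\int_t^1 f(r,X_r,Y_r,Z_r)\,dr-\int_t^1Z_r\,dW_r .
\end{cases}\tag{2.1}
$$

The *Brownian model* is $X=W$. The *Black–Scholes model* is $dX_t=X_t(\mu\,dt+\gamma\,dW_t)$, with $x,\gamma>0$. For $N\ge2$, put $u_i=i/N$ and $\Delta X_i=X_{u_{i+1}}-X_{u_i}$.

**Definition 2.1.** A *$B$-bit recurrent scheme* with $N$ segments consists of a set of at most $2^B$ states, an initial state $h_0$, and measurable maps $\mathsf A_i,\mathsf R_i$. It computes

$$
h_{i+1}=\mathsf A_i\big(h_i,X|_{[u_i,u_{i+1}]}\big),\qquad \hat Z_t=\mathsf R_i(h_i)\quad\text{for }t\in[u_i,u_{i+1}).
$$

Its error is $\mathcal E(\hat Z)=\mathbb E\int_0^1|Z_t-\hat Z_t|^2dt$. We write $\mathcal E^*(B)$ for the infimum of the error over all $B$-bit schemes and all $N$.

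We take the forward process to be sampled exactly. A signature or log-signature of any order, with or without time augmentation, is a function of the segment. So is the signature of an interpolation of samples from the segment. Definition 2.1 therefore covers the networks of [8] whenever their state is stored in $B$ bits.

When $f=0$, the training loss in [8] with initial value $y_0$ equals $|Y_0-y_0|^2+\mathcal E(\hat Z)$, by the Itô isometry. Our lower bounds have $f=0$, so they also bound this loss, which is the terminal error in $Y$.

### 2.2 Main algorithm and results

All our upper bounds come from one scheme. It reads only increments, that is, the first level of the signature.

> **Algorithm 1** (first-order recurrent scheme).
>
> 1. Choose $\phi_0,\dots,\phi_{N-1}\in\mathbb R^p$ and $G:\mathbb R^p\to\mathbb R$ so that $G(\sum_i\phi_i\Delta X_i)$ approximates $g(X)$.
> 2. For $(y,w)\in\mathbb R\times\mathbb R^p$, let $Z^{i,y,w}$ be the control of (2.1) on $[u_i,1]$, with $X_{u_i}=y$ and terminal value $G(w+\sum_{j\ge i}\phi_j\Delta X_j)$. Put $\mathsf R_i(y,w)=N\,\mathbb E\int_{u_i}^{u_{i+1}}Z^{i,y,w}_t\,dt$.
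> 3. Let $[\,\cdot\,]$ denote rounding to a nearest point of $N^{-7}\mathbb Z^{p+1}\cap[-N^3,N^3]^{p+1}$. Set $h_0=[(x,0)]$.
> 4. For $i=0,\dots,N-1$, output $\mathsf R_i(h_i)$ and set $h_{i+1}=[h_i+(1,\phi_i)\Delta X_i]$.

**Assumption 1.** The functions $b,\sigma,f$ are uniformly $\frac12$-Hölder in time and uniformly Lipschitz in the other variables. The payoff $g:\Omega\to\mathbb R$ is Lipschitz.

Let $\|D^kg\|$ be the supremum over $\Omega$ of the operator norm of the $k$-th Fréchet derivative. For $s\ge0$, the Gevrey class $\mathcal G^s$ consists of the smooth $g$ for which there is an $L$ with

$$
\|D^kg\|\le L^k(k!)^s\qquad\text{for all }k\ge1 .
$$

The assumption on $g$ in [8], read in the Fréchet sense, implies $g\in\mathcal G^0$. Below, $c$ and $C$ are positive constants that may depend on the data and on fixed exponents such as $\eta$.

**Theorem 2.2.**

1. Under Assumption 1, $\mathcal E^*(B)\le CB^{-1+\eta}$ for every $\eta>0$.
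2. In every Black–Scholes model, with $f=0$, there is a payoff with $\|D^kg\|\le1$ for all $k\ge0$ such that, for all large $B$,
$$\mathcal E^*(B)\ge B^{-1}\exp\big(-C(\log\log B)^2\big).$$

**Theorem 2.3.** Consider the Brownian model.

1. Let Assumption 1 hold, and let $g\in\mathcal G^s$ with $s<3/2$. For every $\eta>0$ and $N\ge2$, there is a scheme with $N$ segments, at most $CN^{1/3+\eta}$ bits and error at most $C/N$. Consequently $\mathcal E^*(B)\le CB^{-3+\eta}$ for every $\eta>0$.
2. With $f=0$, there is a payoff with $\|D^kg\|\le1$ for all $k\ge0$ such that $\mathcal E^*(B)\ge cB^{-3}(\log B)^{-6}$ for all large $B$.
3. With $f=0$, for every $\eta>0$ there is a payoff $g\in\mathcal G^{3/2}$ such that $\mathcal E^*(B)\ge cB^{-1-\eta}$ for all large $B$.

Section 3 constructs the three payoffs, and Section 4 proves both theorems. Remark 4.2 extends the lower bounds to bounded real-valued states on which the outputs depend in a Lipschitz way.

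## 3 Examples

The three payoffs share one form. Data are generated on $[0,1/4]$, and the path on $[1/2,3/4]$ decides how they are weighted. The weighted sum then sets the size of a position on $[3/4,1]$.

For $q\ge4$, divide $[\frac1{q+1},\frac1q]$ into $2^q$ intervals $J_{q,i}$ of length $\ell_q=2^{-q}/(q(q+1))$, with midpoints $m_{q,i}$. Define

$$
U_{q,i}(\omega)=\sin\frac{\omega_{m_{q,i}}-x}{4},\qquad \chi(\omega)=\sin\frac{\omega_1-\omega_{3/4}}8,\qquad g=\chi\sum_{q\ge4}\langle U_q,\psi_q\rangle .\tag{3.1}
$$

Here $\psi_q:\Omega\to\mathbb R^{2^q}$ depends only on $\omega|_{[1/2,3/4]}$. We measure $U_q$ in the $\ell^\infty$ norm and $\psi_q$ in the $\ell^1$ norm.

Say that a map $F$ has *type* $(a,\tau)$ if $\|D^kF\|\le a\tau^k$ for all $k\ge0$. By the Leibniz rule, a contractive bilinear product of maps of types $(a,\tau)$ and $(a',\tau')$ has type $(aa',\tau+\tau')$. Both $U_q$ and $\chi$ have type $(1,\frac14)$. Since $\sum_{q\ge4}q^{-2}<1$, we obtain:

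$$
\text{if each }\psi_q\text{ has type }(q^{-2},\tfrac12),\text{ then }\|D^kg\|\le1\text{ for all }k\ge0.\tag{3.2}
$$

Our formulas involve only point evaluations, so the same bounds hold on càdlàg paths. They therefore also bound the vertical path derivatives used in [8].

### 3.1 A Black–Scholes example

Let $\Theta$ be the distribution function of the Fejér density

$$
\frac{1-\cos u}{\pi u^2}=\frac1{2\pi}\int_{-1}^1(1-|\xi|)e^{i\xi u}\,d\xi,
$$

and put $v=(\Theta,1-\Theta)$. The function $v$ and all its derivatives have $\ell^1$ norm at most one. Also $\Theta(-u)=1-\Theta(u)\le1/u$ for $u>0$. Set

$$
\psi_q(\omega)=q^{-2}\bigotimes_{a=1}^q v\Big(\frac{\omega_{t_a}-\omega_{t_{a-1}}}{4q}\Big),\qquad t_a=\frac12+\frac a{q^4}.\tag{3.3}
$$

Each tensor factor has type $(1,\frac1{2q})$, so (3.2) applies.

### 3.2 A Brownian example with bounded derivatives

Set

$$
\psi_{q,i}(\omega)=q^{-2}2^{-q}\sin\frac{\omega_{t_i}-\omega_{t_{i-1}}}4,\qquad t_i=\frac12+i\,2^{-q-2},\qquad 1\le i\le2^q.\tag{3.4}
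$$

Again $\psi_q$ has type $(q^{-2},\frac12)$, and (3.2) applies.

### 3.3 A Brownian example of Gevrey order 3/2

Fix $\theta>0$. Let $\Phi$ be the standard normal distribution function, and put $v_K(u)=(\Phi(Ku),\Phi(-Ku))$. For a standard normal $\zeta$, the matrix $\mathbb E[v_K(\zeta)v_K(\zeta)^{\mathsf T}]$ tends to $\frac12I$ as $K\to\infty$. Choose $K$ so that it is at least $\frac12e^{-\theta}I$, and set

$$
\psi_q(\omega)=e^{-\theta q}\bigotimes_{a=1}^q v_K\big(2\sqrt q\,(\omega_{t_a}-\omega_{t_{a-1}})\big),\qquad t_a=\frac12+\frac a{4q}.\tag{3.5}
$$

We check that $g\in\mathcal G^{3/2}$. Integrating the normal density along a horizontal line gives $|\Phi(u+iu')|\le e^{u'^2/2}\Phi(u)$. The entire extension of $\psi_q$ therefore satisfies

$$
\|\psi_q(\omega+i\omega')\|_{\ell^1}\le e^{-\theta q}\exp\big(8K^2q^2\|\omega'\|^2\big).
$$

Apply Cauchy's estimate in $k$ unit directions, on the polydisc of radius $1/(Kq\sqrt k)$. This gives

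$$
\|D^k\psi_q\|\le e^{-\theta q}\big(e^8Kq\sqrt k\big)^k .
$$

Since $q^k\le k!\,(2/\theta)^ke^{\theta q/2}$ and $k^k\le e^kk!$, we get $\sum_q\|D^k\psi_q\|\le C^{k+1}(k!)^{3/2}$. The Leibniz rule now gives $g\in\mathcal G^{3/2}$.

## 4 Convergence analysis

We first record the known results used in the upper bounds. Let $H=L^2[0,1]$. For a continuously differentiable $g$, the derivative $Dg(\omega)$ is a finite signed measure on $[0,1]$. We write $\mathcal Dg(\omega)\in H$ for the function $t\mapsto Dg(\omega)([t,1])$, which is the Malliavin derivative when $\omega=W$.

**(F1) Basic estimates** [16, Chapters 3–4]. Under Assumption 1, $\|X\|$ has all moments, and $\mathbb E\sup_{t\le r\le t+\delta}|X_r-X_t|^{2k}\le C_k\delta^k$. The path $X$ is Lipschitz in its initial value, in $L^2$. Two solutions with the same driver satisfy
$$\mathbb E\int|Z_t-Z'_t|^2dt\le C\,\mathbb E\big[|Y_1-Y_1'|^2+\|X-X'\|^2\big].$$

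**(F2) Regularity of $Z$** [15, Theorem 3.1]. Let $\Pi$ be the orthogonal projection in $L^2(dt\otimes\mathbb P)$ onto adapted processes that are constant on each segment. Under Assumption 1, $\mathcal E(\Pi Z)\le C/N$. The cited theorem is stated for càdlàg $Z$. The projection form follows by approximating the data, since the constant depends only on their Lipschitz and growth bounds.

**(F3) Gaussian Poincaré inequality**, applied conditionally as in [14]. If $g$ is continuously differentiable and Lipschitz, and $V\subset H$ is finite dimensional, then

$$
\mathbb E\Big|g(W)-\mathbb E\Big[g(W)\,\Big|\int_0^1\varphi\,dW,\ \varphi\in V\Big]\Big|^2\le\mathbb E\,\mathrm{dist}_H(\mathcal Dg(W),V)^2 .
$$

**(F4) Reverse Hölder inequality** [2, Theorem 7]. There is an absolute constant $C_0$ such that $\|P\|_{L^2(\nu)}\le C_0^k\|P\|_{L^1(\nu)}$ for every log-concave probability measure $\nu$ on $\mathbb R^n$ and every real polynomial $P$ of degree at most $k$.

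### 4.1 Lower bounds

Let $f=0$, and let $(X,g)$ be one of the examples of Section 3. All functionals below are evaluated at $X$. Put $\tilde\chi=\chi-\mathbb E[\chi\mid\mathcal F_{3/4}]$ and

$$
\lambda_q=\text{least eigenvalue of }\mathbb E\big[\tilde\chi^2\psi_q\psi_q^{\mathsf T}\,\big|\,\mathcal F_{1/2}\big],\qquad A=\Big\{\sup_{t\le1/4}|X_t-x|\le\kappa\Big\}.
$$

Here $\kappa=1$ in the Brownian model and $\kappa=\min(1,x/2)$ in the Black–Scholes model. Then $\mathbb P(A)>0$. By the Markov property, $\lambda_q$ is a function of $X_{1/2}$.

**Lemma 4.1.** Let $\hat Z$ be an adapted step process. Suppose that on $[3/4,1]$ it is a function of $X|_{[1/4,1]}$ and of an $\mathcal F_{1/2}$-measurable variable $h$ with at most $2^B$ values. If $q$ is large enough and $2^q\ge8B$, then

$$
\mathcal E(\hat Z)\ge c\,q^{-2}\,\mathbb E[\mathbf 1_A\lambda_q].
$$

Every $B$-bit scheme satisfies the hypothesis. Indeed, its grid has a point in $[1/4,1/2]$, and we take $h$ to be the state at that point.

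*Proof.* Write $n=2^q$. Let $\mathcal H$ be generated by the values of $X$ outside the interiors of $J_{q,1},\dots,J_{q,n}$. Put

$$
\mathcal K=\mathcal H\vee\sigma(h),\qquad \tilde U=U_q-\mathbb E[U_q\mid\mathcal K].
$$

*Step 1: reduction to recovering $U_q$.* We may assume $\mathcal E(\hat Z)<\infty$. Since $f=0$,

$$
\int_{3/4}^1Z\,dW=g-\mathbb E[g\mid\mathcal F_{3/4}]=\tilde\chi\sum_{q'\ge4}\langle U_{q'},\psi_{q'}\rangle .
$$

The integral $\int_{3/4}^1\hat Z\,dW$ is $\mathcal K$-measurable. So are $\tilde\chi$, every $\psi_{q'}$, and every $U_{q'}$ with $q'\ne q$. The Itô isometry and the optimality of conditional expectation give

$$
\mathcal E(\hat Z)\ge\mathbb E\big[\tilde\chi^2\langle\tilde U,\psi_q\rangle^2\big].
$$

The $\sigma$-field $\mathcal K$ is generated by a sub-$\sigma$-field of $\mathcal F_{1/2}$ and by the increments of $W$ after time $1/2$. These increments are independent of $\mathcal F_{1/2}$, so $\tilde U$ is $\mathcal F_{1/2}$-measurable. Conditioning on $\mathcal F_{1/2}$, and then on $\mathcal H$, yields

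$$
\mathcal E(\hat Z)\ge\mathbb E\big[\lambda_q|\tilde U|^2\big]=\mathbb E\Big[\lambda_q\,\mathbb E\big[|\tilde U|^2\,\big|\,\mathcal H\big]\Big],\tag{4.1}
$$

where $|\cdot|$ is the Euclidean norm.

*Step 2: each coordinate is spread out.* Let $A_q\in\mathcal H$ be the event that $|X_t-x|\le\kappa$ at all endpoints of the $J_{q,i}$. It contains $A$. If $J_{q,i}=[t,t']$, then in the two models respectively

$$
X_{m_{q,i}}=\tfrac12(X_t+X_{t'})+\tfrac12\sqrt{\ell_q}\,\zeta_i,\qquad X_{m_{q,i}}=\sqrt{X_tX_{t'}}\;e^{\gamma\sqrt{\ell_q}\,\zeta_i/2}.
$$

The $\zeta_i$ are independent standard normal variables, independent of $\mathcal H$.

On $A_q$, for large $q$ and $|\zeta_i|\le2$, we have $|X_{m_{q,i}}-x|\le2$ and $\partial U_{q,i}/\partial\zeta_i\ge2c_1\sqrt{\ell_q}$ for a constant $c_1>0$. Hence, for any real $w$, the values $\zeta_i\in[-2,2]$ with $|U_{q,i}-w|\le c_1\sqrt{\ell_q}$ lie in an interval of length one. Such an interval has normal probability below $0.4$, and $\mathbb P(|\zeta_i|>2)<0.05$. Therefore

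$$
\mathbb P\big(|U_{q,i}-w|>c_1\sqrt{\ell_q}\;\big|\;\mathcal H\big)\ge\tfrac12\qquad\text{on }A_q .
$$

*Step 3: counting states.* By conditional independence and Hoeffding's inequality, every $\mathcal H$-measurable vector $w\in\mathbb R^n$ satisfies

$$
\mathbb P\big(|U_q-w|^2\le c_1^2\ell_q\,n/4\;\big|\;\mathcal H\big)\le e^{-n/8}\qquad\text{on }A_q .
$$

The vector $\mathbb E[U_q\mid\mathcal K]$ always equals one of at most $2^B$ such vectors, one for each value of $h$. For large $q$ we have $2^Be^{-n/8}\le(2/e)^{n/8}\le\frac12$. A union bound gives

$$
\mathbb E\big[|\tilde U|^2\,\big|\,\mathcal H\big]\ge c_1^2\ell_q\,n/8\ge cq^{-2}\qquad\text{on }A_q .
$$

Inserting this in (4.1) proves the lemma. ∎

In the next two proofs, $q$ is chosen so that $2^{q-1}<8B\le2^q$.

*Proof of Theorem 2.3, parts 2 and 3.* In the Brownian model, $\tilde\chi=\chi$, the vector $\psi_q$ and the $\sigma$-field $\mathcal F_{1/2}$ are independent.

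For (3.4), the coordinates of $\psi_q$ are independent and centered, with variance at least $cq^{-4}8^{-q}$. Lemma 4.1 gives $\mathcal E^*(B)\ge cq^{-6}8^{-q}$, which is part 2.

For (3.5), the arguments of $v_K$ are independent standard normal variables. Thus $\mathbb E[\psi_q\psi_q^{\mathsf T}]$ is $e^{-2\theta q}$ times a tensor power, and $\lambda_q\ge c\,e^{-3\theta q}2^{-q}$. Choosing $3\theta<\eta\log2$ gives part 3. ∎

*Proof of Theorem 2.2, part 2.* We use (3.3). The idea is that once $X_{1/2}$ exceeds a power of $q$, the vector $\psi_q$ selects an almost uniformly random coordinate of $U_q$. Lognormal tails make this event much more likely than $2^{-q}$.

Let $R_a=X_{t_a}/X_{t_{a-1}}$, and define

$$
E_a^\pm=\{q^{-3}\le\pm(R_a-1)\le q^{-1}\},\qquad E_a=E_a^+\cup E_a^-,
$$

$$
\Gamma_a=\{X_{1/2}\ge16q^5\}\cap E_1\cap\dots\cap E_a .
$$

The variable $\log R_a$ is independent of $\mathcal F_{t_{a-1}}$. It is normal with mean $O(q^{-4})$ and standard deviation $\gamma q^{-2}$. Hence $\mathbb P(E_a^\pm)=\frac12+O(1/q)$. On $\Gamma_a$ we have

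$$
X_{t_a}\ge16q^5(1-1/q)^q\ge4q^5 .
$$

Let $v_a$ be the $a$-th tensor factor in (3.3). On $\Gamma_{a-1}\cap E_a^+$ its argument is at least $q$, so $v_a=(1,0)+O(1/q)$. Likewise $v_a=(0,1)+O(1/q)$ on $\Gamma_{a-1}\cap E_a^-$. In the order of symmetric matrices, it follows that

$$
\mathbb E\big[\mathbf 1_{\Gamma_a}v_av_a^{\mathsf T}\,\big|\,\mathcal F_{t_{a-1}}\big]\ge\Big(\frac12-\frac Cq\Big)\mathbf 1_{\Gamma_{a-1}}I.\tag{4.2}
$$

Next, $\mathrm{Var}(\chi\mid X_{3/4}=y)$ is positive and continuous in $y>0$. By the Riemann–Lebesgue lemma it tends to $\frac12$ as $y\to\infty$, so it is bounded below on $[1,\infty)$. Consequently $\mathbb E[\tilde\chi^2\mid\mathcal F_{t_q}]\ge c\,\mathbf 1_{\Gamma_q}$.

Tensoring with a positive semidefinite matrix preserves the matrix order. We may therefore apply (4.2) successively for $a=q,q-1,\dots,1$, which gives

$$
\lambda_q\ge c\,q^{-4}\Big(\frac12-\frac Cq\Big)^q\mathbf 1_{\Gamma_0}\ge c\,q^{-4}2^{-q}\,\mathbf 1_{\Gamma_0}.
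$$

On $A$ we have $X_{1/4}\ge x/2$, and $X_{1/2}/X_{1/4}$ is a lognormal variable independent of $\mathcal F_{1/4}$. Thus $\mathbb P(A\cap\Gamma_0)\ge e^{-C\log^2q}$. Lemma 4.1 gives $\mathcal E^*(B)\ge2^{-q}e^{-C\log^2q}$, as claimed. ∎

**Remark 4.2** (real-valued states). Suppose that a network with error at most $\varepsilon<1$ has states in $[-M,M]^p$, with $M\ge2$. Suppose also that, for fixed later inputs, each later output is $M$-Lipschitz in the current state for the maximum norm.

At one grid point in $[1/4,1/2]$, round the state to multiples of $\sqrt\varepsilon/M$. The error is then at most $4\varepsilon$, and Lemma 4.1 applies with $B\le Cp\log(M/\varepsilon)$. If $M$ is polynomial in $1/\varepsilon$, the same lower exponents therefore hold for the hidden dimension $p$. Some restriction of this kind is necessary, because one real number can encode any finite state.

### 4.2 Upper bound in the Lipschitz case

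**Lemma 4.3.** Let Assumption 1 hold. In Algorithm 1, suppose that $1\le p\le N$, that $|\phi_i|\le N$, and that $G$ is $CN$-Lipschitz. Then the scheme uses at most $Cp\log N$ bits, and

$$
\mathcal E(\hat Z)\le\frac CN+C\,\mathbb E\Big|g(X)-G\Big(\sum_i\phi_i\Delta X_i\Big)\Big|^2.\tag{4.3}
$$

*Proof.* There are $(2N^{10}+1)^{p+1}$ states, which gives the bit count.

Let $Z'$ be the control for the terminal value $G(\sum_i\phi_i\Delta X_i)$. Since $\Pi$ is a contraction,

$$
\mathcal E(\Pi Z')\le2\,\mathcal E(\Pi Z)+2\,\mathbb E\int_0^1|Z_t-Z'_t|^2dt .
$$

By (F1) and (F2), this is bounded by the right side of (4.3).

Put $S_i=(X_{u_i},\sum_{j<i}\phi_j\Delta X_j)$. By the Markov property, $\Pi Z'=\mathsf R_i(S_i)$ on the $i$-th segment. The terminal value in step 2 of the algorithm is $CN^3$-Lipschitz in $(y,w)$ as a map into $L^2$. So (F1) and the Cauchy–Schwarz inequality show that $\mathsf R_i$ is $CN^4$-Lipschitz.

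It remains to compare $S_i$ with $h_i$. On the event $\{\|X\|\le N/4\}$, the coordinates of $S_i$ are at most $N^3/2$ in absolute value. Only rounding errors then accumulate, and

$$
|S_i-h_i|\le(N+1)\sqrt{p+1}\,N^{-7}\le CN^{-5}.
$$

Outside this event, $|S_i-h_i|\le CN^4(1+\|X\|)$. Since $\|X\|$ has all moments,

$$
\mathbb E|\mathsf R_i(S_i)-\mathsf R_i(h_i)|^2\le CN^{-2}+CN^{16}\,\mathbb E\big[(1+\|X\|)^2\mathbf 1_{\{\|X\|>N/4\}}\big]\le C/N .\qquad∎
$$

*Proof of Theorem 2.2, part 1.* Take $p=N$ and let the $\phi_i$ be the standard basis. Let $G$ evaluate $g$ on the piecewise linear path that starts at $x$ and has the given increments. By (F1), for every $k\ge1$,

$$
\mathbb E\max_i\sup_{u_i\le t\le u_{i+1}}|X_t-X_{u_i}|^2\le(C_kN^{1-k})^{1/k}.
$$

Lemma 4.3 gives error $CN^{-1+1/k}$ with $CN\log N$ bits. Taking $k$ large proves the claim. ∎

If $g$ depends only on $X_1$, we can take $p=1$ and $\phi_i=1$. This gives error $C/N$ with $O(\log N)$ bits, as stated in the introduction.

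### 4.3 Upper bound in the Gevrey case

**Proposition 4.4.** Let $g\in\mathcal G^s$ with $s<3/2$, and let $\eta>0$. For every $p\ge1$ there is a subspace $V\subset H$ with $\dim V\le p$ and

$$
\mathbb E\,\mathrm{dist}_H(\mathcal Dg(W),V)^2\le Cp^{-3+\eta}.
$$

*Proof.* We may assume $s\ge1$. Fix $s-1<\alpha<\beta<\frac12$ and $0<\eta<1$. For all large $p$, we construct $V$ with

$$
\dim V\le3p^{1+3\eta},\qquad\mathbb E\,\mathrm{dist}_H(\mathcal Dg(W),V)^2\le Cp^{-2-2\alpha+2\eta}.\tag{4.4}
$$

Taking $\alpha$ close to $\frac12$ and $\eta$ small, and renaming $p$, then proves the proposition.

Write $\Psi=Dg$. This map takes values in the space of measures with the total variation norm, and $\|D^j\Psi\|\le C^{j+1}(j!)^s$ for $j\ge0$. Put

$$
\Lambda=\log p,\qquad w_l=2^l+\Lambda,\qquad\rho_l=2^{l/2}w_l^{-\beta}\qquad(l\ge0).
$$

*Step 1: a few cells carry almost all the mass.* We use the Lévy–Ciesielski expansion

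$$
W=\sum_{l\ge0}\sum_{i=1}^{n_l}\zeta_{l,i}\,e_{l,i},
$$

with independent standard normal coefficients. Level $0$ consists of the function $t$, and level $l\ge1$ consists of $2^{l-1}$ non-overlapping tents. Thus $n_l\le2^l$ and $\|\sum_ic_ie_{l,i}\|\le2^{-l/2}\max_i|c_i|$.

For each finitely supported integer array $z$, define the cell

$$
\mathcal C_z=\big\{(2z_{l,i}-1)\rho_l\le\zeta_{l,i}<(2z_{l,i}+1)\rho_l\ \text{ for all }l,i\big\}.
$$

By the Borel–Cantelli lemma, these cells form a partition up to a null set. On $\mathcal C_z$ we have

$$
W=a_z+\sum_ly_l,\qquad y_l\in\mathrm{span}\{e_{l,i}\}_i,\qquad\|y_l\|\le w_l^{-\beta},\tag{4.5}
$$

where $a_z\in\Omega$ is deterministic.

Let $\theta=\eta/20$. The Gaussian tail bound gives

$$
\log\sum_z\mathbb P(\mathcal C_z)^\theta\le\sum_l2^{l+1}\sum_{j\ge1}e^{-\theta j^2\rho_l^2/2}.
$$

For every $r\ge1$, the inner sum is at most $C_{\theta,r}\,\rho_l^{-r}$. For the levels with $2^l\le\Lambda$ we take $r=1$; they contribute at most $C\Lambda^{1/2+\beta}$. For the other levels, $\rho_l\ge\frac12\,2^{l(1/2-\beta)}$. Taking $r=2/(\frac12-\beta)$ shows that they contribute at most $C$. Since $\beta<\frac12$, we conclude that

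$$
\sum_z\mathbb P(\mathcal C_z)^\theta\le p^{o(1)}.
$$

Call a cell *good* if its probability is at least $p^{-10}$. There are at most $p^{10\theta+o(1)}\le p^\eta$ good cells. The other cells have total probability at most $p^{-10(1-\theta)+o(1)}\le p^{-4}$.

*Step 2: Taylor expansion on a cell.* Fix a good cell. All bounds below are uniform in the cell. Let

$$
k=\Big\lceil\frac{3\Lambda}{(\beta-s+1)\log\Lambda}\Big\rceil .
$$

For large $p$ we have $k\le\Lambda/2$ and $C_0^k\le p^\eta$. By (4.5), $\|W-a_z\|\le C\Lambda^{-\beta}\log\Lambda$. Expand $\Psi$ at $a_z$ up to degree $k-1$. The remainder has norm at most

$$
C^{k+1}(k!)^{s-1}\|W-a_z\|^k\le C\big(C\Lambda^{s-1-\beta}\log\Lambda\big)^k\le p^{-2}.\tag{4.6}
$$

For a finitely supported multi-index $\nu=(\nu_l)_{l\ge0}$, write $|\nu|=\sum\nu_l$, $\nu!=\prod\nu_l!$ and $w^\nu=\prod w_l^{\nu_l}$. The Taylor polynomial is the absolutely convergent sum $\sum_{|\nu|<k}T_\nu$, where

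$$
T_\nu=\frac1{\nu!}D^{|\nu|}\Psi(a_z)\big[y_0^{\otimes\nu_0},y_1^{\otimes\nu_1},\dots\big],\qquad\|T_\nu\|\le\frac{C^{|\nu|+1}(|\nu|!)^s}{\nu!\,(w^\nu)^\beta}.
$$

The term $T_\nu$ is a polynomial with measure-valued coefficients, homogeneous of degree $\nu_l$ in the $n_l$ coordinates of $y_l$. Since $n_l+\nu_l\le w_l$, its number of coefficients is at most

$$
\prod_l\binom{n_l+\nu_l-1}{\nu_l}\le d_\nu:=\frac{w^\nu}{\nu!}.
$$

*Step 3: a part of low dimension and a small part.* From now on, only multi-indices with $|\nu|<k$ occur in the expansion. They satisfy $1/d_\nu\le\prod_l(k/w_l)^{\nu_l}$, and $k/w_l\le\min(\frac12,\Lambda2^{-l})$. Therefore

$$
\sum_{d_\nu\le p}d_\nu\le p^{1+\eta}\sum_{|\nu|<k}d_\nu^{-\eta}\le p^{1+\eta}\prod_l\frac1{1-(k/w_l)^\eta}\le p^{1+\eta}\Lambda^C\le p^{1+2\eta}.\tag{4.7}
$$

So $\sum_{d_\nu\le p}T_\nu$ takes values in a deterministic space of measures of dimension at most $p^{1+2\eta}$.

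Let $P=\sum_{d_\nu>p}T_\nu$ be the remaining part, and put $S=\sum_l2^{-l(\beta-\alpha)/(1+\alpha)}<\infty$. We multiply the bound on each term by $(d_\nu/p)^\alpha\ge1$. We then use $\sum x_\nu^{1+\alpha}\le(\sum x_\nu)^{1+\alpha}$ for $x_\nu\ge0$, the bound $w_l\ge2^l$, and the multinomial formula. On the cell, this gives

$$
\begin{aligned}
\|P\|&\le p^{-\alpha}\sum_{j<k}C^{j+1}(j!)^s\sum_{|\nu|=j}\frac{(w^\nu)^{\alpha-\beta}}{(\nu!)^{1+\alpha}}\\
&\le p^{-\alpha}\sum_{j\ge0}C^{j+1}(j!)^s\Big(\frac{S^j}{j!}\Big)^{1+\alpha}\le Cp^{-\alpha}.
\end{aligned}\tag{4.8}
$$

The last series converges because $1+\alpha>s$.

*Step 4: gaining a further factor $1/p$.* Put $F_t=P([t,1])$, and let $\mathbb P_z$ and $\mathbb E_z$ denote conditioning on the cell. Each difference $F_t-F_{t'}$ is a uniform limit, on the cell, of real polynomials of degree less than $k$ in finitely many $\zeta_{l,i}$. Under $\mathbb P_z$ these coordinates are independent normal variables restricted to intervals, so their finite-dimensional laws are log-concave.

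By (F4) and (4.8), every partition $(t_j)$ of $[0,1]$ satisfies

$$
\sum_j\|F_{t_{j+1}}-F_{t_j}\|_{L^2(\mathbb P_z)}\le C_0^k\,\mathbb E_z\sum_j|F_{t_{j+1}}-F_{t_j}|\le C_0^k\,\mathbb E_z\|P\|\le M,
$$

where $M=Cp^{\eta-\alpha}$. Thus the curve $t\mapsto F_t$ has total variation at most $M$ in $L^2(\mathbb P_z)$.

Let $\ell(t)$ be its variation on $[0,t]$. Since $\ell$ is nondecreasing, the sets

$$
I_j=\{t:\ jM/p\le\ell(t)<(j+1)M/p\},\qquad0\le j\le p,
$$

partition $[0,1]$ into deterministic intervals. Choose a point $r_j$ in each nonempty $I_j$. Then $\|F_t-F_{r_j}\|_{L^2(\mathbb P_z)}\le M/p$ for $t\in I_j$, and Fubini's theorem gives

$$
\mathbb E_z\Big\|F-\sum_jF_{r_j}\mathbf 1_{I_j}\Big\|_H^2\le(M/p)^2.\tag{4.9}
$$

*Step 5: the subspace.* For each good cell, take the indicators $\mathbf 1_{I_j}$, together with the functions $t\mapsto m([t,1])$ for the coefficients $m$ counted in (4.7). Let $V$ be the span of all these functions. Then

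$$
\dim V\le p^\eta(p^{1+2\eta}+p+1)\le3p^{1+3\eta}.
$$

The map $m\mapsto m([\,\cdot\,,1])$ is a contraction from measures to $H$. On good cells we use (4.6) and (4.9). On the other cells we use $\|\mathcal Dg\|_H\le\|Dg\|$. Altogether,

$$
\mathbb E\,\mathrm{dist}_H(\mathcal Dg(W),V)^2\le2(M/p)^2+Cp^{-4},
$$

which proves (4.4). ∎

Together with (F3), Proposition 4.4 gives the dimension reduction result stated in the introduction.

*Proof of Theorem 2.3, part 1.* We may assume $\eta<\frac12$. Take $p=\lceil N^{1/3+\eta/2}\rceil\le N$. Proposition 4.4 gives a space $V$ of dimension at most $p$ with

$$
\mathbb E\,\mathrm{dist}_H(\mathcal Dg(W),V)^2\le C/N .
$$

Let $Q$ be the orthogonal projection of $H$ onto functions that are constant on each segment. The function $\mathcal Dg(W)$ has total variation at most $\|Dg\|$, so

$$
\|\mathcal Dg(W)-Q\mathcal Dg(W)\|_H^2\le\|Dg\|^2/N .
$$

Hence $\mathbb E\,\mathrm{dist}_H(\mathcal Dg(W),QV)^2\le C/N$ as well. If $QV=\{0\}$, replace it by the space of constant functions.

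Let $(\varphi^j)_j$ be an orthonormal basis of $QV$, and let $\phi_i$ be the vector of values of this basis on the $i$-th segment. Then $|\phi_i|^2\le pN\le N^2$, and

$$
\xi:=\sum_i\phi_i\Delta X_i=\Big(\int_0^1\varphi^j\,dW\Big)_j .
$$

The process $W^\perp=W-\sum_j\xi_j\int_0^\cdot\varphi^j\,dt$ is independent of $\xi$. Define

$$
G(w)=\mathbb E\,g\Big(W^\perp+\sum_jw_j\int_0^\cdot\varphi^j\,dt\Big).
$$

This function is $\|Dg\|$-Lipschitz, and $G(\xi)=\mathbb E[g(W)\mid\xi]$. By (F3), $\mathbb E|g(W)-G(\xi)|^2\le C/N$. Lemma 4.3 now gives error $C/N$ with $Cp\log N\le CN^{1/3+\eta}$ bits. ∎

## 5 Conclusion

Under the smoothness assumptions of [8], a recurrent scheme with error of order $1/N$ may need $N^{1-o(1)}$ bits of hidden state. This already happens in the Black–Scholes model with zero driver, and raising the signature order does not help. In the Brownian model, $N^{1/3+o(1)}$ bits suffice for payoffs of Gevrey order below $3/2$. Neither the exponent $1/3$ nor the threshold $3/2$ can be improved.

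These are worst-case statements, and particular contracts may need far less memory. Our upper bounds do not cover path dependent drivers, and they do not control the cost of computing or training the output maps.
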